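# Disclosure risk under normalized random measures: exact posteriors, uniform error bounds and coverage

Claude

*Autonomous unpublished manuscript*

**Abstract:** Favaro, Panero and Rigon obtained the posterior distribution of the number $\tau_1$ of sample uniques that are population uniques, under a Pitman–Yor prior with non-atomic base measure. We obtain the exact posterior of every threshold measure $\tau_{p,q}$ under polynomially tilted mixtures of normalized completely random measures, a class that contains the Pitman–Yor process with an arbitrary base measure. We compare this posterior with a sum of conditionally independent Bernoulli variables. The error bound is explicit, holds at every population size, and has an order that cannot be improved in general. For the Pitman–Yor prior with fixed parameters, we show that incorporating known structural zeros stochastically lowers $\tau_{1,q}$. Finally, for power-law populations with a remainder below the square-root order, we prove that hierarchical non-atomic Pitman–Yor credible intervals have asymptotically at least nominal coverage, uniformly in the population size. The limiting coverage of empirical Bayes intervals can instead be arbitrarily small.

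**MSC2020 subject classifications:** Primary 62F15, 62G05; secondary 62E17.

**Keywords and phrases:** Completely random measure, disclosure risk, frequentist coverage, Pitman–Yor process, structural zeros, total variation.

**Contents:** 1. Introduction. 2. Bayesian nonparametric inference for $\tau_{p,q}$. 3. Illustrations. 4. Discussion. Appendices A–D.

## 1. Introduction

A record in a released sample is easy to identify when few people in the population share its identifying variables. Let $X=(X_1,\dots,X_n)$ be the observed part of a population of size $N=n+M$, with $M\ge1$. Suppose that it occupies cells $z_1,\dots,z_k$ with frequencies $n_1,\dots,n_k$, and let $Y_i$ be the number of unobserved units in cell $z_i$. For integers $p\ge1$ and $q\ge0$, risk is measured by
$$\tau_{p,q}=\sum_{i=1}^k I(n_i\le p)\,I(n_i+Y_i\le p+q). \tag{1}$$
The classical choice is $\tau_1=\tau_{1,0}$.

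Some methods for estimating $\tau_1$ use only the sample partition (Bethlehem et al. [5], Samuels [20], Camerlenghi et al. [6]). Others use the cell labels, through log-linear or latent class models (Skinner and Shlomo [21], Manrique-Vallier and Reiter [17], Battiston and Rimella [4]). In the first group, Favaro et al. [14, Theorem 1] expressed the posterior of $\tau_1$ as a hypergeometric mixture, under a Pitman–Yor prior with non-atomic base measure. They also gave the moments of $\tau_{1,q}$ and a binomial approximation without an error bound, and they left structural zeros as an open problem. Balocchi et al. [1] give hypergeometric representations for re-observed cells of any given frequency. Favaro et al. [13] and Cesari et al. [9] study related counts under Gibbs-type priors, again with non-atomic base measure.

We strengthen the theorem of Favaro et al. [14] in four ways:

i) we find the exact posterior of all the $\tau_{p,q}$, for a class of priors that allows fixed atoms and cell-dependent weights (Theorem 1);

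ii) we bound the error of a conditionally independent approximation for every $n$ and $N$, and show that the order of the bound is attained (Theorem 2 and Proposition 1);

iii) for the Pitman–Yor prior with fixed parameters, we give the posterior under known structural zeros and determine the direction of their effect on $\tau_{1,q}$ (Corollary 1 and Theorem 3);

iv) for fixed populations satisfying the power-law condition (14), we prove that hierarchical Pitman–Yor intervals have asymptotically valid coverage, uniformly in $N$ (Theorem 4).

Several ingredients come from earlier work. The latent variable in Theorem 1 is that of James et al. [16]. Latent partitions for atomic base measures appear in Canale et al. [8] and Camerlenghi et al. [7]. Bounding total variation through a maximal density ratio follows Diaconis and Freedman [10] and Dümbgen et al. [11]. Here that idea is applied to censored counts, which makes the ratio bound independent of the cell probabilities. Franssen and van der Vaart [15] established the frequentist asymptotics of the discount parameter. For the different problem of unseen species, Eriksson [12] constructs frequentist prediction intervals under power laws.

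Section 2 states the results, Section 3 evaluates them on the examples of [14], and Section 4 discusses their scope. All proofs are in the appendices.

## 2. Bayesian nonparametric inference for $\tau_{p,q}$

Given a random discrete distribution $P$ on a Polish space $\mathbb Z$, the units are independent with law $P$. Let $m_r$ be the number of cells with sample frequency $r$, and put
$$\mathcal I=\{i:n_i\le p\},\qquad m=|\mathcal I|,\qquad H=\sum_{i\in\mathcal I}(p+q+1-n_i).$$
For $\tau_1$ we have $H=m_1$. We write $(a)_{(h)}$ for the rising factorial, $[t^M]$ for the coefficient of $t^M$, and $\mathrm{NB}(a,f)$ for the law with masses $(a)_{(h)}f^a(1-f)^h/h!$, $h\ge0$.

### 2.1. The prior

Fix a countable set $\mathbb D\subset\mathbb Z$ and a $\sigma$-finite non-atomic measure $\lambda_0$. Under a reference law, with expectation $\mathbb E_*$, let a hyperparameter $\xi$ have distribution $\varpi$, and let
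$$\mu=\sum_{z\in\mathbb D}J_z\delta_z+\mu_0 .$$
Given $\xi$, the summands are independent and $J_z\ge0$ has law $\rho_\xi(dy\mid z)$. The jumps and locations of the discrete measure $\mu_0$ form a Poisson process with intensity $\rho_\xi(dy\mid z)\lambda_0(dz)$.

Assume that $T=\mu(\mathbb Z)\in(0,\infty)$ almost surely, and fix $\gamma>-1$ with $\mathbb E_*T^{-\gamma}<\infty$. Our prior is the law of $P=\mu/T$ when $(\xi,\mu)$ has density proportional to $T^{-\gamma}$ with respect to the reference law. Throughout, $s=\gamma+n$.

With $\gamma=0$ this includes Dirichlet and normalized generalized gamma processes, whose base measure may be a log-linear or latent class model indexed by $\xi$. The Pitman–Yor process $\mathrm{PY}(\alpha,\theta,\nu)$, with $\alpha\in(0,1)$, $\theta>-\alpha$ and any probability measure $\nu$, is obtained from $\gamma=\theta$ and $\mathbb E_*e^{-u\mu(A)}=e^{-u^\alpha\nu(A)}$ (Pitman and Yor [19, Proposition 14]).

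### 2.2. Posterior inference for $\tau_{p,q}$

Suppressing $\xi$ from the notation, put
$$L_r(u,z)=\int y^re^{-uy}\rho_\xi(dy\mid z),\qquad \Psi(u)=\mathbb E_*\big(e^{-u\mu(\mathbb Z\setminus\{z_1,\dots,z_k\})}\mid\xi\big).$$
Given $X$, let $(\xi,U)$ have the law proportional to
$$u^{s-1}\Psi(u)\prod_{i=1}^kL_{n_i}(u,z_i)\,du\,\varpi(d\xi),\qquad u>0. \tag{2}$$
For $f\in(0,1]$ and $i\in\mathcal I$ define
$$r_i(f)=\sum_{h=0}^{p+q-n_i}\frac{\{U(1/f-1)\}^h}{h!}\,\frac{L_{n_i+h}(U/f,z_i)}{L_{n_i}(U,z_i)}. \tag{3}$$
Let $Q_f$ be the law of a sum of Bernoulli variables, indexed by $\mathcal I$, that are independent given $(\xi,U)$ and have success probabilities $r_i(f)$. Statements about posteriors hold for almost every sample.

**Theorem 1.** *Under the prior of Section 2.1, for all $N>n$, $p\ge1$ and $q\ge0$,*
$$\mathbb P(\tau_{p,q}=x\mid X)=\frac{M!}{(s)_{(M)}}\,[t^M]\,\frac{Q_{1-t}(\{x\})}{(1-t)^{s}},\qquad x=0,\dots,m, \tag{4}$$
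*and*
$$\mathbb E(\tau_{p,q}\mid X)=\frac{M!}{(s)_{(M)}}\,[t^M]\sum_{i\in\mathcal I}\frac{\mathbb E\{r_i(1-t)\mid X\}}{(1-t)^s}. \tag{5}$$

See Appendix A for the proof. The next theorem shows that the extraction of a coefficient can be replaced by a single evaluation, at
$$f_*=\frac{s}{s+M}=\frac{\gamma+n}{\gamma+N}.$$
Write $\Pi$ for the posterior (4) and $Q=Q_{f_*}$. Let $\bar R$ be the posterior probability that $X_{n+1}\in\{z_i:i\in\mathcal I\}$.

**Theorem 2.** *Under the prior of Section 2.1, if $H<M$, then for every set $A$*
$$\Pi(A)\le K\,Q(A),\qquad K=e^{1/(12s)}\left(\frac{1+H/s}{1-H/M}\right)^{1/2}. \tag{6}$$
*Without any restriction on $H$ or $M$,*
$$d_{TV}(\Pi,Q)\le\Big(\frac1s+\frac1M\Big)\min(H,M\bar R)\le\frac Hs+\bar R. \tag{7}$$

See Appendix B for the proof. The last bound does not involve $N$. The constant $K$ is observable and depends on the prior only through $\gamma$. Since (6) is multiplicative, it also controls small tail probabilities.

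### 2.3. The Pitman–Yor process and structural zeros

Define the generalized factorial coefficients by
$$\sum_{r\ge0}\mathscr C_d(r,l;\alpha)\frac{t^r}{r!}=(1-t)^{-d}\,\frac{\{1-(1-t)^\alpha\}^l}{l!}. \tag{8}$$
Let $b_r(x)=\sum_{l=1}^r\mathscr C_0(r,l;\alpha)x^{l-1}$, so that $b_r(0)=\alpha(1-\alpha)_{(r-1)}$. With $\nu_i=\nu(\{z_i\})$, put
$$\prod_{i=1}^kb_{n_i}(\nu_ix)=\sum_{j=0}^{n-k}c_jx^j,\qquad a_j=\frac\theta\alpha+k+j,\qquad\omega_j=\frac{c_j\Gamma(a_j)}{\sum_lc_l\Gamma(a_l)}.$$

**Corollary 1.** *Let $P\sim\mathrm{PY}(\alpha,\theta,\nu)$, with $\alpha\in(0,1)$, $\theta>-\alpha$ and $\nu$ arbitrary.*

*i) Theorems 1 and 2 hold with $s=\theta+n$, with $\zeta=U^\alpha\sim\sum_j\omega_j\,\mathrm{Gamma}(a_j,1)$, and with*
$$r_i(f)=f^{n_i-\alpha}e^{-\nu_i\zeta(f^{-\alpha}-1)}\sum_{h=0}^{p+q-n_i}\frac{(1-f)^h}{h!}\,\frac{b_{n_i+h}(\nu_i\zeta f^{-\alpha})}{b_{n_i}(\nu_i\zeta)}. \tag{9}$$

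*ii) Let $S$ range over the subsets of $\{i:n_i=1\}$. Then*
$$\mathbb P(\tau_1=x\mid X)=\sum_S(-1)^{|S|-x}\binom{|S|}{x}e(S),\qquad\mathbb E(\tau_1\mid X)=\sum_{i:n_i=1}e(\{i\}), \tag{10}$$
*where, with $\nu_S=\sum_{i\in S}\nu_i$ and $d_j=s-\alpha a_j-|S|(1-\alpha)$,*
$$e(S)=\frac1{(s)_{(M)}}\sum_{j=0}^{n-k}\omega_j\sum_{l=0}^M(a_j)_{(l)}(1-\nu_S)^l\,\mathscr C_{d_j}(M,l;\alpha). \tag{11}$$

*iii) If $\nu$ is non-atomic, then $Q$ is the convolution of the laws $\mathrm{Bin}(m_r,w_r(\alpha,f_*))$, $r\le p$, where*
$$w_r(\alpha,f)=f^{r-\alpha}\sum_{h=0}^{p+q-r}\frac{(r-\alpha)_{(h)}}{h!}(1-f)^h. \tag{12}$$
*In this case, for every $N>n$,*
$$d_{TV}(\Pi,Q)\le\frac{(p+q+1-\alpha)\,m}{\theta+n}. \tag{13}$$

See Appendix A for the proof. For non-atomic $\nu$, formula (11) reduces to $(s-|S|(1-\alpha))_{(M)}/(s)_{(M)}$. This gives the factorial moments, and hence the law and the estimator, of [14, Theorem 1]. Their case $\alpha=0$ follows by continuity.

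For general $\nu$, the risk (9) that a sample unique contributes to $\tau_1$ is $f^{1-\alpha}\exp\{-\nu_i\zeta(f^{-\alpha}-1)\}$. It therefore decreases with the prior plausibility of the cell.

**Remark 1.** The binomial approximation for $\tau_{1,q}$ in [14, Equation (30)] lacks the factors $(1-f)^h$ in (12). For $q\ge1$, its success probability is asymptotically equivalent to (12) only if $n/N\to0$.

The order of (7) and (13) cannot be improved in general.

**Proposition 1.** *Let $p=1$, let $\nu$ be non-atomic, and fix $q$, $\alpha\in(0,1)$ and $\theta>-\alpha$. Along samples with $m_1\to\infty$, $m_1/n\to0$ and $n/N\to f\in(0,1)$,*
$$d_{TV}(\Pi,Q)\sim\frac{\varrho^2(1-\alpha)}{\sqrt{2\pi e}}\,\frac{m_1}{n},$$
*where $\varrho\ne0$ is the correlation between $Y\sim\mathrm{NB}(1-\alpha,f)$ and $I(Y\le q)$.*

See Appendix B for the proof. Suppose now that the cells outside a known measurable set $F$ are impossible, where $\nu(F)>0$. The base measure $\nu(\cdot\mid F)$ enforces $P(F)=1$, and Corollary 1 gives the resulting posterior.

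**Theorem 3.** *Fix $\alpha\in(0,1)$, $\theta>-\alpha$, $q\ge0$, $N>n$ and a sample contained in $F$. Let $\Pi_\nu$ be the posterior of $\tau_{1,q}$ under $\mathrm{PY}(\alpha,\theta,\nu)$. Let $\Pi_{\rm na}$ be the posterior for the same frequencies under a non-atomic base measure. Then, in the stochastic order,*
$$\Pi_{\nu(\cdot\mid F)}\le_{st}\Pi_\nu\le_{st}\Pi_{\rm na}.$$
*The second relation is an equality if no sample unique is an atom of $\nu$.*

See Appendix C for the proof. At fixed parameters, the posterior of [14] is thus the most pessimistic one among all base measures. Moreover, a spike and slab base measure, as suggested in [14], leaves it unchanged unless the spike is a sample unique.

### 2.4. Coverage of credible intervals

We now drop the assumption that the population is generated by the prior. Under $\mathbb P_0$, the units are independent draws from fixed probabilities $(\pi_j)$ such that, for some $C>0$ and $\alpha_0\in(0,1)$,
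$$\#\{j:\pi_j\ge x\}=Cx^{-\alpha_0}+o(x^{-\alpha_0/2}),\qquad x\downarrow0. \tag{14}$$
Every Zipf law with exponent $1/\alpha_0$ satisfies (14).

The analyst uses a non-atomic Pitman–Yor model, with $\theta$ in a bounded interval $[0,\bar\theta]$, in one of two ways:

- *Hierarchical Bayes.* The discount $\alpha$ has a bounded prior density on $(0,1)$, continuous and positive at $\alpha_0$. Independently, $\theta$ has any prior on $[0,\bar\theta]$.
- *Empirical Bayes.* The scale is any statistic $\hat\theta\in[0,\bar\theta]$, and $\hat\alpha$ maximizes the marginal likelihood at $\hat\theta$.

For $\varepsilon\in(0,1)$, the credible interval consists of those $x$ for which both $\{\tau_{p,q}\le x\}$ and $\{\tau_{p,q}\ge x\}$ have posterior probability above $\varepsilon/2$. Denote the two intervals by $C_{HB}$ and $C_{EB}$. Put
$$\beta_r=\frac{\alpha_0(1-\alpha_0)_{(r-1)}}{r!},\qquad\mathcal J=\frac1{\alpha_0^2}+\sum_{l\ge1}\frac{(1-\alpha_0)_{(l)}}{l!\,(l-\alpha_0)^2}.$$
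With $w_r$ and $\partial_\alpha w_r$ evaluated at $(\alpha_0,f)$, let
$$\sigma_0^2=\sum_{r\le p}\beta_rw_r(1-w_r),\qquad\eta=\frac1{\mathcal J}\sum_{r\le p}\beta_r\,\partial_\alpha w_r,\qquad\sigma_1^2=\sigma_0^2+\eta^2\mathcal J.$$

**Theorem 4.** *Assume (14), and fix $p$, $q$ and $\varepsilon$.*

*i) The hierarchical interval satisfies*
$$\liminf_{n\to\infty}\ \inf_{N>n}\ \mathbb P_0(\tau_{p,q}\in C_{HB})\ge1-\varepsilon.$$

*ii) If $n/N\to f\in(0,1)$, the coverages of $C_{HB}$ and $C_{EB}$ converge to*
$$2\Phi(z\sigma_1/\sigma)-1\quad\text{and}\quad2\Phi(z\sigma_0/\sigma)-1,$$
*respectively. Here $\Phi$ is the standard normal distribution function, $\Phi(z)=1-\varepsilon/2$, and $\sigma\in(0,\sigma_1]$ is given by (21).*

*iii) For $\tau_1$, the limiting coverage of $C_{EB}$ in ii) tends to zero as $\alpha_0\uparrow1$ with $f^{1-\alpha_0}\in(0,1)$ held fixed.*

See Appendix D for the proof.

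### 2.5. Computations

To sample from $Q$, draw $(\xi,U)$ from (2), evaluate $r_i(f_*)$ for $i\in\mathcal I$, and add $m$ independent Bernoulli variables. None of these steps simulates the $M$ unobserved units. For the Pitman–Yor process the first step is a draw from a finite gamma mixture, and it is unnecessary when $\nu$ is non-atomic.

If $H<M$, then by (6) any set with $Q$-probability at least $1-\varepsilon/K$ has exact posterior probability at least $1-\varepsilon$.

## 3. Illustrations

The figures below are evaluations of our formulas at the summary statistics reported in [14]; no new simulation is involved. Table 1 bounds $K$ for $\tau_1$, simultaneously for all the priors of Section 2.1.

**Table 1.** *The constant in (6).*

| Data | $n$ | $N$ | $m_1$ | Upper bound on $K$ |
|---|---|---|---|---|
| Zipf 1.25 | 100,000 | 1,000,000 | 10,818 | 1.060 |
| American Community Survey, 5% | 121,616 | 2,432,323 | 6,776 | 1.029 |
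| American Community Survey, 10% | 243,232 | 2,432,323 | 9,620 | 1.022 |

In the Zipf example, $\alpha=0.8$ and $f=0.1$. For $\tau_{1,1}$, the success probability (12) is $0.745$, whereas the approximation of [14] gives $0.757$. The two binomial means differ by about three standard deviations.

In the same example $\mathcal J\approx6.68$, and for $\tau_1$ we find $\sigma_1/\sigma_0\approx1.44$. Hierarchical intervals are therefore asymptotically about 44% longer than empirical Bayes intervals, even though the posterior of $\alpha$ concentrates.

## 4. Discussion

Exact posterior inference for disclosure risk requires neither a non-atomic base measure nor Pitman–Yor weights. For the priors of Section 2.1, the cells at risk can be treated as independent given $(\xi,U)$, at the cost stated in Theorem 2. That cost is small when $H/s$ and $\bar R$ are small, and (7) may be uninformative when most records are unique.

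Theorem 3 concerns $p=1$ and fixed parameters, so it does not describe the effect of re-estimating $(\alpha,\theta)$ after changing $\nu$. Theorem 4 is uniform in $N$ but pointwise in the population. We have not established coverage for atomic base measures or under conditions weaker than (14).

## Appendix A: Proofs of Theorem 1 and Corollary 1

### A.1. Proof of Theorem 1

Extend the population to an infinite sequence $X_\infty$. Let $G\sim\mathrm{Gamma}(s,1)$ be independent of $(\xi,\mu,X_\infty)$, and put $U=G/T$. Relative to the reference law of $(\xi,\mu)$, the joint law of $(\xi,\mu,X,U)$ is proportional to
$$T^{-\gamma-n}\prod_{l=1}^n\mu(dx_l)\;T^su^{s-1}e^{-uT}du=u^{s-1}e^{-uT}\prod_{l=1}^n\mu(dx_l)\,du.$$

Let $\lambda$ be $\lambda_0$ plus counting measure on $\mathbb D$. Apply the multivariate Mecke formula to $\mu_0$, and use independence for the fixed atoms. For $\phi\ge0$ this gives, as measures on distinct $z_1,\dots,z_k$,
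$$\mathbb E_*\Big[e^{-uT}\phi(\mu\{z_1\},\dots,\mu\{z_k\})\prod_i\mu\{z_i\}^{n_i-1}\mu(dz_i)\Bigm|\xi\Big]
=\Psi(u)\int\phi(y)\prod_iy_i^{n_i}e^{-uy_i}\rho_\xi(dy_i\mid z_i)\,\lambda(dz_i),$$
where the integral is over $y$. Hence $(\xi,U)$ has posterior (2). Moreover, given $(X,\xi,U)$, the masses $\mu\{z_i\}$ are independent with laws
$$y^{n_i}e^{-Uy}\rho_\xi(dy\mid z_i)/L_{n_i}(U,z_i). \tag{15}$$

Given all these variables, let $D$ be Poisson with mean $G(1/f-1)$, and replace $M$ by $D$ in (1). We compute the posterior of the resulting count in two ways.

First, given $(X,\xi,\mu,U)$, the $Y_i$ are independent Poisson variables with means $U(1/f-1)\mu\{z_i\}$. Integrate against (15). Given $(X,\xi,U)$, the $Y_i$ remain independent, and the probability that $Y_i=h$ is the $h$-th term of (3). The count therefore has posterior $Q_f$.

Second, $D\sim\mathrm{NB}(s,f)$ is independent of $(\xi,\mu,X_\infty)$. If $\Pi_l$ denotes the posterior for a population of size $n+l$, it follows that
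$$Q_f=\sum_{l\ge0}\frac{(s)_{(l)}}{l!}f^s(1-f)^l\,\Pi_l.$$
Put $f=1-t$ and compare coefficients to obtain (4). Taking means gives (5). ∎

### A.2. Proof of Corollary 1

If $\nu_i=0$, the stable intensity $\alpha y^{-1-\alpha}dy/\Gamma(1-\alpha)$ gives $L_r(u,z_i)=u^{\alpha-r}b_r(0)$. If $\nu_i>0$, then
$$\sum_{r\ge0}\frac{(ut)^r}{r!}L_r(u,z_i)=e^{-\nu_iu^\alpha(1-t)^\alpha},$$
and (8) gives $L_r(u,z_i)=\nu_iu^{\alpha-r}b_r(\nu_iu^\alpha)e^{-\nu_iu^\alpha}$ for $r\ge1$. Also $\Psi(u)=\exp\{-u^\alpha(1-\sum_i\nu_i)\}$. By (2), the density of $\zeta$ is proportional to $\zeta^{\theta/\alpha+k-1}e^{-\zeta}\prod_ib_{n_i}(\nu_i\zeta)$, and (3) becomes (9). This proves i).

For ii), let $e(S)$ be the posterior probability that all cells in $S$ are population uniques. The argument of A.1 gives
$$e(S)=\frac{M!}{(s)_{(M)}}[t^M]\;f^{-s+|S|(1-\alpha)}\sum_j\omega_j\{1+\nu_S(f^{-\alpha}-1)\}^{-a_j},\qquad f=1-t.$$
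Now
$$\{1+v(f^{-\alpha}-1)\}^{-a}=f^{\alpha a}\sum_{l\ge0}(a)_{(l)}(1-v)^l\frac{(1-f^\alpha)^l}{l!},$$
so (8) yields (11). Inclusion–exclusion gives (10).

For iii), put $\nu_i=0$ in (9) to obtain (12). The Pitman–Yor predictive rule gives $\bar R=\sum_{i\in\mathcal I}(n_i-\alpha)/s$. Substituting this in (7) proves (13). ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

### B.1. Censored multinomial counts

We use three standard total variation bounds. The first two are in Barbour et al. [3, Chapter 1], and the third follows from the Hellinger affinity of two Poisson laws.

- **(P1)** A sum of independent Bernoulli variables is within its largest success probability of the Poisson law with the same mean.
- **(P2)** A Poisson variable with random mean $V$ is within $\mathrm{Var}(V)/\mathbb EV$ of $\mathrm{Poi}(\mathbb EV)$.
- **(P3)** $d_{TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|\sqrt a-\sqrt b|$.

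**Lemma 1.** *Consider $m$ cells with probabilities $v_i$ and total probability $R\le1$, and integers $h_i\ge1$ with sum $H$. Let $\Pi'$ be the law of the censored counts $(\min(Y_i,h_i))_i$ after $M$ independent draws. Let $Q'$ be their law after an independent $\mathrm{NB}(s,f_*)$ number of draws. Then $\Pi'\le KQ'$ if $H<M$, and in all cases*
$$d_{TV}(\Pi',Q')\le(1/s+1/M)\min(H,MR).$$

*Proof.* Fix a value $c=(c_i)$ of the censored vector, and let $h=\sum_ic_i\le H$. Suppose first that the number of draws is Poisson with mean $t$. The cells are then independent. A cell with $c_i<h_i$ contributes the factor $(tv_i)^{c_i}e^{-tv_i}/c_i!$, and a cell with $c_i=h_i$ contributes
$$\int_0^{v_i}\frac{t^{h_i}y^{h_i-1}e^{-ty}}{(h_i-1)!}\,dy.$$
The probability of $c$ is thus $\int t^he^{-tx}\chi(dx)$, for a finite positive measure $\chi$ on $[0,1]$ that does not depend on $t$.

Let $H<M$. Multiplying by $e^t$ and extracting the coefficient of $t^M/M!$ gives
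$$\Pi'(c)=\int\frac{M!}{(M-h)!}(1-x)^{M-h}\chi(dx).$$
Averaging instead over $t=MG/s$, with $G\sim\mathrm{Gamma}(s,1)$, gives
$$Q'(c)=\int(M/s)^h(s)_{(h)}(1+Mx/s)^{-s-h}\chi(dx).$$
The function $(1-x)^{M-h}(1+Mx/s)^{s+h}$ is log-concave and is maximal at $x=h/M$. Hence the ratio of the two integrands is at most
$$\frac{M!\,(M-h)^{M-h}}{(M-h)!\,M^M}\cdot\frac{\Gamma(s)(s+h)^{s+h}}{\Gamma(s+h)s^s}
=\left(\frac{1+h/s}{1-h/M}\right)^{1/2}e^{\epsilon(M)-\epsilon(M-h)+\epsilon(s)-\epsilon(s+h)}.$$
Here $\epsilon$ is the remainder in Stirling's formula for $\log\Gamma$. It is decreasing and satisfies $0<\epsilon(x)<1/(12x)$. The ratio is therefore at most $K$.

Next we show that $d_{TV}\le H/s+H/M$. This is trivial unless $1\le H<\min(s,M)$. In that case $s>1$, so $e^{1/(6s)}\le1+H/s$ and $K\le(1+H/s)/(1-H/M)$. Thus
$$d_{TV}\le1-1/K\le H/s+H/M.$$

Finally, given the number of draws that fall in the $m$ cells, their allocation has the same law in both experiments. That number is $\mathrm{Bin}(M,R)$ in one and Poisson with random mean $MRG/s$ in the other. By (P1) and (P2), $d_{TV}\le R+MR/s$. ∎

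### B.2. Proof of Theorem 2

The count (1) is a function of the $Y_i$, $i\in\mathcal I$, censored at $h_i=p+q+1-n_i$. By A.1, $Q$ is its posterior after $D\sim\mathrm{NB}(s,f_*)$ further draws, with $D$ independent of $(P,X_\infty)$. Apply Lemma 1 given $(P,X)$, with $v_i=P(\{z_i\})$, and average over the posterior of $P$. Since $\mathbb E\{\min(H,MR)\mid X\}\le\min(H,M\bar R)$, both assertions follow. ∎

### B.3. Proof of Proposition 1

Put $A=(1-\alpha)m_1$, $\delta=A/s$ and $v=(1-f_*)/f_*^2$. Take expectations under the law in which the $Y_i$, $i\in\mathcal I$, are independent $\mathrm{NB}(1-\alpha,f_*)$. Under this law $\tau=\tau_{1,q}$ has distribution $Q$. Let $W=\sum_{i\in\mathcal I}Y_i$, $\Delta=W-\mathbb EW$ and $Z=\Delta/\sqrt{Av}$. Then $\mathbb EZ^2=1$ and $\mathbb EZ^4=O(1)$.

By the predictive rule, the exact posterior of these $Y_i$ is Dirichlet-multinomial, with remaining weight $s-A$. Its density with respect to the product law is
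$$\mathcal L=\frac{\mathrm{NB}(s-A,f_*)\{M-W\}}{\mathrm{NB}(s,f_*)\{M\}}.$$
For $b\in[s/2,s]$ and $|d|\le\sqrt s$, Stirling's formula shows that the mass of $\mathrm{NB}(b,f_*)$ at an integer differing from its mean by $d$ is
$$(2\pi bv)^{-1/2}e^{-d^2/(2bv)}\{1+O((1+|d|)/s)\}.$$
Hence, on the event $E=\{|\Delta|\le\sqrt s\}$,
$$\mathcal L=1+\tfrac\delta2(1-Z^2)+O\{\delta^2(1+Z^4)+(1+|\Delta|)/s\}.$$
The remainder has expectation $O(\delta^2+\sqrt A/s)=o(\delta)$. The fourth moment bound gives $\mathbb E\{(1+\delta Z^2)I(E^c)\}=O(\delta^2)$. Since $\mathbb E\mathcal L=1$, integrating the expansion shows that $\mathbb E\{\mathcal L\,I(E^c)\}=o(\delta)$. Therefore $\mathcal L=1+\delta(1-Z^2)/2+o(\delta)$ in $L^1$, and
$$d_{TV}(\Pi,Q)=\tfrac12\mathbb E|\mathbb E(\mathcal L\mid\tau)-1|=\tfrac\delta4\,\mathbb E|\mathbb E(Z^2\mid\tau)-1|+o(\delta).$$

Given $\tau$, the variable $W$ is distributed as a sum of independent terms: $\tau$ copies of $(Y_i\mid Y_i\le q)$ and $m_1-\tau$ copies of $(Y_i\mid Y_i>q)$. So $\mathbb E(Z\mid\tau)$ equals the standardized $\tau$ times a constant tending to $\varrho$. Also $\mathrm{Var}(Z\mid\tau)$ is bounded and tends to $1-\varrho^2$ in probability. By the central limit theorem and uniform integrability, the last expectation tends to $\varrho^2\,\mathbb E|\mathcal N^2-1|=4\varrho^2/\sqrt{2\pi e}$, where $\mathcal N$ is standard normal. ∎

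## Appendix C: Proof of Theorem 3

A sample from $\mathrm{PY}(\alpha,\theta,\nu)$ is obtained by drawing an $(\alpha,\theta)$ partition and labelling its blocks independently from $\nu$ (Pitman [18, Chapter 3]). When $B$ blocks are present, a new unit joins a block of size $r$ with weight $r-\alpha$, and opens a new block with weight $\theta+\alpha B$. A sample unique consists of one block, and so does a cell with $\nu_i=0$.

The sum of $\prod(1-\alpha)_{(\text{size}-1)}$ over the partitions of $n_i$ units into $l$ blocks is $\alpha^{-l}\mathscr C_0(n_i,l;\alpha)$. The number $B$ of blocks in the sample therefore satisfies $\mathbb P(B=k+j\mid X)=\omega_j$. Replacing $\nu$ by $\nu(\cdot\mid F)$ multiplies $c_j$ by $\nu(F)^{-j}$, which is nondecreasing in $j$. We may thus couple the block numbers $B$ and $B'$ of the unrestricted and restricted models so that $B\le B'$.

Given $(B,B')$, allocate the $M$ further units by a single Pólya urn with the following colours and initial weights:

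- a) one colour of weight $1-\alpha$ for each sample unique;
- b) one colour of weight $\theta+\alpha B$;
- c) one colour of weight $\alpha(B'-B)$;
- d) one colour of weight $n-m_1-\alpha(B'-m_1)\ge0$.

Units of type a) join the block of their sample unique. Units of type d) join other blocks of the sample. Units of type b) form new blocks by the $(\alpha,\theta+\alpha B)$ rule, identically in both models.

Units of type c) are treated differently in the two models. In the unrestricted model they are merged with type d). In the restricted model they form further new blocks, by the $(\alpha,\alpha(B'-B))$ rule. Adding weights shows that each model follows its own predictive rule, with the sample blocks outside the uniques lumped together.

Label each block of type b) by a draw from $\nu$ in the unrestricted model. In the restricted model keep that label if it lies in $F$, and otherwise redraw it from $\nu(\cdot\mid F)$. Label the blocks of type c) independently from $\nu(\cdot\mid F)$.

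Every unit that falls in a sample-unique cell in the unrestricted model now falls in the same cell in the restricted model. Since $\tau_{1,q}$ is nonincreasing in these counts, the first inequality follows.

Under a non-atomic base measure, only units of type a) reach the sample uniques, and the law of their counts does not depend on $(B,B')$. This proves the second inequality. If no sample unique is an atom of $\nu$, then under $\nu$ too only units of type a) reach them, which gives equality. ∎

## Appendix D: Proof of Theorem 4

Here $n_j$ and $Y_j$ are indexed by all population cells, $\tau=\tau_{p,q}$, and $c$ denotes a positive constant that may change. Put
$$\kappa_t=C\,\Gamma(1-\alpha_0)t^{\alpha_0},\qquad\Lambda(dx)=\frac{\alpha_0x^{-\alpha_0-1}}{\Gamma(1-\alpha_0)}dx,$$
so that $\beta_r=\int x^re^{-x}\Lambda(dx)/r!$. The $\beta_r$, $r\ge1$, sum to one and have tails $\bar\beta_l=\sum_{r>l}\beta_r=(1-\alpha_0)_{(l)}/l!$. Their score with respect to $\alpha_0$ is
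$$g(r)=\frac1{\alpha_0}-\sum_{l=1}^{r-1}\frac1{l-\alpha_0},\qquad r\ge1,$$
and we set $g(0)=0$. Differentiating $\sum_r\beta_r=1$ twice gives $\sum_r\beta_rg(r)=0$ and $\sum_r\beta_rg(r)^2=\mathcal J$.

In the *Poisson model*, all $n_j$ and $Y_j$ are independent Poisson variables, with means $n\pi_j$ and $M\pi_j$.

### D.1. Sums over cells

Let $V(x)=\#\{j:\pi_j\ge x\}$. By (14), for all $x>0$ we have $V(x)\le cx^{-\alpha_0}$ and $|V(x)-Cx^{-\alpha_0}|\le cx^{-\alpha_0/2}$. In particular $\sum_j\min(\pi_j,x)=O(x^{1-\alpha_0})$.

If $\psi$ is continuously differentiable, $\psi(0)=0$ and $|\psi'(x)|\le c/(1+x)$, dominated convergence gives
$$\sum_j\psi(t\pi_j)=\int_0^\infty\psi'(x)V(x/t)\,dx=\kappa_t\int\psi\,d\Lambda+o(\sqrt{\kappa_t}). \tag{16}$$
The tails of $\kappa_n^{-1}\sum_j\delta_{n\pi_j}$ converge to those of $\Lambda$ and are bounded by $cx^{-\alpha_0}$. So, for continuous $\psi_n\to\psi$ locally uniformly with $|\psi_n(x)|\le c\min(x,x^{\alpha_0/2})$,
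$$\kappa_n^{-1}\sum_j\psi_n(n\pi_j)\to\int\psi\,d\Lambda. \tag{17}$$

Fix $1\le r\le p$, and let $b=p+q-r$ and $d=p+q+1$. The negative binomial distribution function (12) can be written as
$$w_r(\alpha,f)=\frac{\Gamma(d-\alpha)}{\Gamma(r-\alpha)\,b!}\int_0^fy^{r-\alpha-1}(1-y)^b\,dy. \tag{18}$$
By (18), $\log w_r$ and $\log(1-w_r)$ have bounded derivatives with respect to $\log\{f/(1-f)\}$. Replacing $n/N$ by $f_*$ therefore multiplies $w_r$ and $1-w_r$ by $1+O(1/n)$, uniformly in $N$, $\alpha$ and $\theta\in[0,\bar\theta]$. Write $w_{r,n}=w_r(\alpha_0,n/N)$.

In the Poisson model,
$$\sum_j\mathbb P(n_j=r,Y_j\le b)=\frac{n^r}{r!\,b!}\int_M^\infty t^b\sum_j\pi_j^de^{-(n+t)\pi_j}\,dt.$$
For $Y_j>b$ the same formula holds with the integral over $(0,M)$. By (16), the inner sum equals $d!\,\beta_d\,\kappa_{n+t}(n+t)^{-d}\{1+o(\kappa_n^{-1/2})\}$, uniformly in $t\ge0$. Substitute $y=n/(n+t)$ and use (18). Uniformly in $N$,
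$$\begin{aligned}\sum_j\mathbb P(n_j=r,Y_j\le b)&=\kappa_n\beta_rw_{r,n}\{1+o(\kappa_n^{-1/2})\},\\ \sum_j\mathbb P(n_j=r,Y_j>b)&=\kappa_n\beta_r(1-w_{r,n})\{1+o(\kappa_n^{-1/2})\}.\end{aligned} \tag{19}$$

Now consider $\sum_j\phi(n_j,Y_j)$, where $\phi(0,y)=0$ and
$$|\phi(r+1,y)-\phi(r,y)|\le\frac c{1+r},\qquad|\phi(r,y+1)-\phi(r,y)|\le\frac c{1+y}.$$
Assume either that $M\asymp n$ or that $\phi$ does not depend on $y$. Couple the fixed-size and Poisson models by adding or removing $O_P(\sqrt n)$ draws in each sample that enters the sum. Adding one draw to a sample of size $l\asymp n$ changes the sum, in mean absolute value, by at most
$$c\sum_j\pi_j\,\mathbb E\frac1{1+\mathrm{Bin}(l,\pi_j)}\le c\sum_j\min(\pi_j,1/l)=O(n^{\alpha_0-1}).$$
The sums in the two models thus differ by $O_P(n^{\alpha_0-1/2})=o_P(\sqrt{\kappa_n})$.

Also $|\phi(r,y)|\le c(1+\log r)$ for $r\ge1$. By (17), in the Poisson model the second and fourth moments of the summands add up to $O(\kappa_n)$. Together with (16) and Chebyshev's inequality, this shows that under $\mathbb P_0$, for each fixed $r\ge1$,
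$$m_r=\kappa_n\beta_r+O_P(\sqrt{\kappa_n}),\quad k=\kappa_n+O_P(\sqrt{\kappa_n}),\quad G_n:=\sum_jg(n_j)=O_P(\sqrt{\kappa_n}). \tag{20}$$

### D.2. The discount parameter

This step follows Franssen and van der Vaart [15]. Let $k_{>l}$ be the number of cells with sample frequency above $l$. Up to terms free of $\alpha$, the log-likelihood is the concave function
$$\ell(\alpha)=\sum_{i=1}^{k-1}\log(\theta+i\alpha)+\sum_{l\ge1}k_{>l}\log(l-\alpha).$$
Uniformly in $\theta\in[0,\bar\theta]$, we have $\ell'(\alpha_0)=G_n+O(\log n)$. By (20) and $k_{>l}\le k$,
$$-\ell''(\alpha)/\kappa_n\to\alpha^{-2}+\sum_l\bar\beta_l(l-\alpha)^{-2}$$
in probability, uniformly in $\theta$ and in $\alpha$ near $\alpha_0$.

Put $\alpha_n=\alpha_0+G_n/(\kappa_n\mathcal J)$. Then $\ell(\alpha_n+t/\sqrt{\kappa_n})-\ell(\alpha_n)\to-\mathcal Jt^2/2$ in probability, locally uniformly in $t$. By concavity, with probability tending to one this difference is at most $-c|t|$ for all admissible $|t|\ge1$. Hence $\hat\alpha=\alpha_n+o_P(\kappa_n^{-1/2})$. By dominated convergence, the posterior of $\sqrt{\kappa_n}(\alpha-\alpha_n)$ given $\theta$ converges to $N(0,1/\mathcal J)$ in total variation, in probability and uniformly in $\theta$.

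By (13), the posterior of $\tau$ given $(\alpha,\theta)$ is within $(p+q+1)k/n=o_P(1)$ of the convolution of the laws $\mathrm{Bin}(m_r,w_r(\alpha,f_*))$. This holds uniformly in $\alpha$, $\theta$ and $N$, so we work with that convolution from now on.

### D.3. The case $n/N\to f\in(0,1)$

Let $\tilde\tau=\sum_{r\le p}m_rw_{r,n}+\eta G_n$. At $\alpha=\alpha_n+t/\sqrt{\kappa_n}$, the binomial convolution has mean $\tilde\tau+\{\eta\mathcal Jt+o_P(1)\}\sqrt{\kappa_n}$ and variance $\{\sigma_0^2+o_P(1)\}\kappa_n$, locally uniformly in $t$. By the Berry–Esseen theorem and D.2, the posterior of $(\tau-\tilde\tau)/\sqrt{\kappa_n}$ converges weakly, in probability. The limit is $N(0,\sigma_1^2)$ for hierarchical Bayes and $N(0,\sigma_0^2)$ for empirical Bayes. The endpoints of the intervals are thus $\tilde\tau\pm z\sigma_i\sqrt{\kappa_n}+o_P(\sqrt{\kappa_n})$, with $i=1$ and $i=0$, respectively.

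Under $\mathbb P_0$ we have $\tau-\tilde\tau=\sum_j\phi_n(n_j,Y_j)$, where
$$\phi_n(r,y)=I(1\le r\le p)\{I(r+y\le p+q)-w_{r,n}\}-\eta g(r).$$
Let $\phi$ be the limit of $\phi_n$. Let $R_x$ and $R'_x$ be independent Poisson variables with means $x$ and $x(1/f-1)$, and define
$$\sigma^2=\int\mathrm{Var}\{\phi(R_x,R'_x)\}\,\Lambda(dx). \tag{21}$$
This is positive because $\phi$ is not constant.

By D.1 we may pass to the Poisson model. There the sum has mean $o(\sqrt{\kappa_n})$, by (16) and (19). Its variance is asymptotic to $\kappa_n\sigma^2$, by (17). The fourth moment bound in D.1 gives Lyapunov's condition. Hence $(\tau-\tilde\tau)/\sqrt{\kappa_n}$ converges in law to $N(0,\sigma^2)$, which yields both limits in ii).

A gamma mixture of Poisson laws is negative binomial, so for $r\le p$
$$\int\mathbb P(R_x=r,\,R'_x\le p+q-r)\,\Lambda(dx)=\beta_rw_r.$$
The two terms of $\phi$ are therefore orthogonal, and
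$$\sigma^2\le\int\mathbb E\{\phi(R_x,R'_x)^2\}\,\Lambda(dx)=\sigma_0^2+\eta^2\mathcal J=\sigma_1^2.$$
This proves ii).

### D.4. The cases $n/N\to0$ and $n/N\to1$

If $n/N\to0$, put $W=\tau$ and $v_r=w_r$. If $n/N\to1$, put $W=m-\tau$ and $v_r=1-w_r$. Let $\lambda_n=\kappa_n\sum_{r\le p}\beta_rv_r(\alpha_0,n/N)$. We show that the true law and the posterior of $W$ both approach $\mathrm{Poi}(\lambda_n)$ in total variation.

For the true law, we separate large and small cells, as in Barbour and Gnedin [2]. At most $\sqrt n$ cells have $\pi_j>n^{-1/2}$. With probability tending to one, all of them have $n_j>p$, in both the fixed-size and the Poisson model. The remaining cells have total mass $o(1)$. Apply (P1) to the number of draws that fall in them, in each of the two samples. This shows that the laws of $W$ in the two models differ by $o(1)$, whatever the value of $N$.

In the Poisson model, $W$ is a sum of independent Bernoulli variables. In the first case their success probabilities are at most
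$$\mathbb P(n_j\ge1,\ n_j+Y_j\le p+q)\le(p+q)n/N.$$
In the second case they are at most $M\pi_j\,\mathbb P(n_j\le p)\le(p+1)M/n$. By (19), the mean of $W$ is $\lambda_n\{1+o(\kappa_n^{-1/2})\}$, and $\lambda_n\le\kappa_n$. The claim for the true law follows from (P1) and (P3).

For the posterior, (18) gives the following bounds, uniformly in $\alpha$ near $\alpha_0$:

- as $f\to0$, $w_r=O(f^{1-\alpha})$ and $\partial_\alpha\log w_r=O(\log(1/f))$;
- as $f\to1$, $1-w_r=O(1-f)$ and $\partial_\alpha\log(1-w_r)=O(1)$.

In both cases $\sqrt{v_r}$ and $\partial_\alpha\sqrt{v_r}$ tend to zero uniformly near $\alpha_0$. By (20), $\sqrt{m_r}-\sqrt{\kappa_n\beta_r}=O_P(1)$. Uniformly in $\theta$ and in bounded values of $\sqrt{\kappa_n}(\alpha-\alpha_0)$, we obtain
$$\Big|\Big\{\sum_{r\le p}m_rv_r(\alpha,f_*)\Big\}^{1/2}-\lambda_n^{1/2}\Big|\le\sum_{r\le p}\Big|\sqrt{m_rv_r(\alpha,f_*)}-\sqrt{\kappa_n\beta_rv_r(\alpha_0,n/N)}\Big|=o_P(1).$$
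By D.2, the posterior of $\sqrt{\kappa_n}(\alpha-\alpha_0)$ is tight in probability. So (P1) and (P3) prove the claim for the posterior, in probability.

Fix $\delta>0$. Outside an event of vanishing probability, non-coverage implies that one of the two tails of $\mathrm{Poi}(\lambda_n)$, evaluated at the realized $W$, is at most $\varepsilon/2+\delta$. If $W$ had exactly that Poisson law, each of these two events would have probability at most $\varepsilon/2+\delta$. The non-coverage probability is therefore at most $\varepsilon+2\delta+o(1)$, and $\delta$ is arbitrary.

### D.5. Conclusion

If i) failed, the coverage would stay below $1-\varepsilon$ by a fixed amount along some sequence $(n,N)$ with $n\to\infty$. Along a subsequence, $n/N$ converges in $[0,1]$. This contradicts D.3 or D.4, and i) follows.

For iii), fix $w=f^{1-\alpha_0}$ and let $\alpha_0\uparrow1$. The term $l=1$ in $\mathcal J$ equals $1/(1-\alpha_0)$, and the rest of $\mathcal J$ stays bounded. Hence
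$$\eta=\frac{\alpha_0w\log(1/w)}{(1-\alpha_0)\mathcal J}\to w\log(1/w)>0.$$
For all $y$ and $y'$ we have $|\phi(1,y)-\phi(2,y')|\ge\eta/(1-\alpha_0)-1$, which is eventually positive. A variance is half the mean squared difference of two independent copies. Thus
$$\sigma^2\ge\Big(\frac\eta{1-\alpha_0}-1\Big)^2\int\mathbb P(R_x=1)\,\mathbb P(R_x=2)\,\Lambda(dx).$$
The integral equals $2^{\alpha_0-4}\alpha_0(1-\alpha_0)(2-\alpha_0)$, so $\sigma^2\to\infty$. Since $\sigma_0^2\le1/4$, we conclude that $\sigma_0/\sigma\to0$. ∎

## References

[1] Balocchi, C., Favaro, S. and Naulet, Z. Bayesian nonparametric inference for "species-sampling" problems. *Statistical Science*, doi:10.1214/24-STS961.

[2] Barbour, A.D. and Gnedin, A.V. (2009). Small counts in the infinite occupancy scheme. *Electronic Journal of Probability* **14**, 365–384.

[3] Barbour, A.D., Holst, L. and Janson, S. (1992). *Poisson Approximation*. Oxford University Press.

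[4] Battiston, M. and Rimella, L. (2024). Disclosure risk assessment with Bayesian non-parametric hierarchical modelling. *arXiv:2408.12521*.

[5] Bethlehem, J.G., Keller, W.J. and Pannekoek, J. (1990). Disclosure control of microdata. *Journal of the American Statistical Association* **85**, 38–45.

[6] Camerlenghi, F., Favaro, S., Naulet, Z. and Panero, F. (2021). Optimal disclosure risk assessment. *The Annals of Statistics* **49**, 723–744.

[7] Camerlenghi, F., Lijoi, A., Orbanz, P. and Prünster, I. (2019). Distribution theory for hierarchical processes. *The Annals of Statistics* **47**, 67–92.

[8] Canale, A., Lijoi, A., Nipoti, B. and Prünster, I. (2017). On the Pitman–Yor process with spike and slab base measure. *Biometrika* **104**, 681–697.

[9] Cesari, O., Favaro, S. and Nipoti, B. (2014). Posterior analysis of rare variants in Gibbs-type species sampling models. *Journal of Multivariate Analysis* **131**, 79–98.

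[10] Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **23**, 397–423.

[11] Dümbgen, L., Samworth, R.J. and Wellner, J.A. (2021). Bounding distributional errors via density ratios. *Bernoulli* **27**, 818–852.

[12] Eriksson, E. (2026). The unseen species problem revisited. *arXiv:2602.08769*.

[13] Favaro, S., Lijoi, A. and Prünster, I. (2013). Conditional formulae for Gibbs-type exchangeable random partitions. *The Annals of Applied Probability* **23**, 1721–1754.

[14] Favaro, S., Panero, F. and Rigon, T. (2021). Bayesian nonparametric disclosure risk assessment. *Electronic Journal of Statistics* **15**, 5626–5651.

[15] Franssen, S.E.M.P. and van der Vaart, A.W. (2022). Empirical and full Bayes estimation of the type of a Pitman–Yor process. *arXiv:2208.14255*.

[16] James, L.F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scandinavian Journal of Statistics* **36**, 76–97.

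[17] Manrique-Vallier, D. and Reiter, J.P. (2014). Bayesian estimation of discrete multivariate latent structure models with structural zeros. *Journal of Computational and Graphical Statistics* **23**, 1061–1079.

[18] Pitman, J. (2006). *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics **1875**, Springer.

[19] Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *The Annals of Probability* **25**, 855–900.

[20] Samuels, S.M. (1998). A Bayesian, species-sampling-inspired approach to the uniques problem in microdata disclosure risk assessment. *Journal of Official Statistics* **14**, 373–383.

[21] Skinner, C. and Shlomo, N. (2008). Assessing identification risk in survey microdata using log-linear models. *Journal of the American Statistical Association* **103**, 989–1001.
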